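# Functional factors without a common domain: estimating scalar loadings and large covariance matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models with functional factors and scalar loadings have been thought to require that all curves in a panel share one domain. This paper lets each curve reach its own space through an unknown invertible linear map, and asks what can still be estimated. We introduce a modulus $\omega$ that measures how far the factors overlap. The loadings, up to the unavoidable row scalings and change of basis, are estimated at rate $\omega(\varpi)$, where $\varpi=\sqrt{\log p/n}+1/\sqrt p$ is the rate available on a common domain. A matching lower bound holds for any two factors and for any number of uncorrelated factors. In these cases the rate $\varpi$ survives if and only if the image of the factor covariance contains one nonzero function in every coordinate. Otherwise convergence can be arbitrarily slow, even for factors with full support. A sparse idiosyncratic covariance matrix function, by contrast, can always be estimated at the common-domain rate.

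## 1 Introduction

The components of a functional panel are often recorded in different coordinates. Return curves from different exchanges follow different clocks, sensors apply different filters, and one subject may contribute both curves and images. We observe a stationary series $\mathbf y_t=(y_{t1},\dots,y_{tp})^{\rm T}$, $t\in[n]$, where $y_{ti}$ belongs to $\mathbb H_i=L_2(\mathcal U_i)$ and $p$ may exceed $n$.

Two functional factor models (FFMs) are widely used:
$$\mathbf y_t(\cdot)=\mathbf B\mathbf f_t(\cdot)+\boldsymbol\varepsilon_t(\cdot),\tag{1}$$
$$\mathbf y_t(\cdot)=\mathbf Q(\cdot)\boldsymbol\gamma_t+\boldsymbol\varepsilon_t(\cdot).\tag{2}$$
The first has functional factors and scalar loadings (Guo et al., 2021). The second has scalar factors and functional loadings (Tavakoli et al., 2019). Li, Qiao and Wang (2023), henceforth LQW, study both. Their DIGIT method estimates $\mathbf B$ entrywise at rate
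$$\varpi=\sqrt{\log p/n}+1/\sqrt p,$$
and estimates an idiosyncratic covariance of sparsity $s_p$ at rate $\varpi^{1-q}s_p$.

Scalar loadings are easy to interpret, for instance as cluster memberships (Mishra et al., 2026). However, LQW remark in their Section 2.2 that only (2) extends to different domains, and Tavakoli et al. (2019) make the same point. DIGIT indeed integrates products of covariance functions belonging to different components, so it needs their arguments to be matched.

We ask whether this matching has to be known. Consider
$$y_{ti}=\chi_{ti}+\varepsilon_{ti}=A_i(\mathbf b_i^{\rm T}\mathbf f_t)+\varepsilon_{ti},\qquad i\in[p].\tag{3}$$
Here the $r$ factors take values in a latent separable Hilbert space $\mathbb H$, $\mathbf b_i^{\rm T}$ is the $i$-th row of $\mathbf B$, and $A_i:\mathbb H\to\mathbb H_i$ is an unknown invertible operator with no parametric form or smoothness. Time warps, invertible filters and changes of basis are examples.

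Four curves show why there is hope. Let their loadings be $(1,0),(0,1),(1,1),(1,c)$. Then $\chi_{ti}=T_{i1}\chi_{t1}+T_{i2}\chi_{t2}$ with $T_{ia}=b_{ia}A_iA_a^{-1}$, and
$$T_{41}^{-1}T_{42}T_{32}^{-1}T_{31}=cI.$$
The unknown maps cancel from this cross-ratio. But estimating each $T_{ia}$ is an ill-posed problem, so it is not clear how well $c$ can be recovered.

This paper makes three contributions. First, we estimate $r$ and the loadings in (3). The error is of order $\omega(\varpi)$ for an explicit modulus $\omega$ of the factor covariance, which the estimators need not know. Under a mild extra condition, polynomially many convex programs suffice. Second, we prove a matching lower bound when there are two factors or the factors are uncorrelated, and we characterize when $\omega(\varpi)\asymp\varpi$. Third, we recover the covariance rates of LQW in (3) whatever $\omega$ is. This last result also covers general operator-valued loadings under an incoherence condition. For such loadings Leng et al. (2024) use a sieve approximation, and LQW expect larger errors. Our bound has no sieve dimension or truncation term.

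Several earlier ideas are related. Happ and Greven (2018) treat different domains using scalar scores. Shifted factor analysis (Harshman et al., 2003), PARAFAC2 (Kiers et al., 1999) and latent deformation models (Carroll and Müller, 2023) allow component-specific shifts, isometries or warps. Cross-ratios of subspaces are classical (Gelfand and Ponomarev, 1972), and eliminating a common source through relations between channels goes back at least to Xu et al. (1995). Our modulus follows the approach of Donoho and Liu (1991). Our image condition parallels those for functionals in instrumental regression (Severini and Tripathi, 2012; Bennett et al., 2022). We know of no earlier identification or rate result for the loadings in (3).

Section 2 describes the estimators and Section 3 gives their theory. Section 4 applies them to time warping, and Section 5 discusses what remains open. All proofs are in the appendix.

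We write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms, and $A^{-*}=(A^*)^{-1}$. For a block operator, $\|\mathbf K\|_{\mathcal S,\max}=\max_{i,j}\|K_{ij}\|_{\mathcal S}$ and $\|\mathbf K\|_{\mathcal S,1}=\max_j\sum_i\|K_{ij}\|_{\mathcal S}$. The embedding of $\mathbb H_i$ in $\bigoplus_j\mathbb H_j$ is $J_i$. For $\mathbf v\in\mathbb R^r$ and a function or operator $U$, $\mathbf v\otimes U$ is the column with entries $v_aU$. The standard basis of $\mathbb R^r$ is $\mathbf e_1,\dots,\mathbf e_r$. For an operator $X=(X_{ab})$ on $\mathbb H^r$, we put $\operatorname{Tr}X=\sum_aX_{aa}$, an operator on $\mathbb H$. The ordinary trace is $\operatorname{tr}$. The number $r$ is fixed and limits are taken as $\varpi\to0$. Unless stated otherwise, constants in $\lesssim$ depend only on $r$ and the constants $M,R$ below.

## 2 Methodology

### 2.1 FFM with unknown maps

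**Assumption 1.** For all $i$, $M^{-1}\le\|\mathbf b_i\|\le M$, $\|A_i\|_{\mathcal L}\le M$ and $\|A_i^{-1}\|_{\mathcal L}\le M$. Moreover, $\lambda_{\min}(p^{-1}\mathbf B^{\rm T}\mathbf B)\ge M^{-1}$.

The factors can absorb a change of basis in $\mathbb R^r$, and $A_i$ can absorb a scalar multiplying $\mathbf b_i$. We therefore use the loss
$$d(\mathbf B',\mathbf B)=\inf_{\mathbf G\text{ invertible}}\ \max_{i\in[p]}\ \sin\angle(\mathbf G\mathbf b_i',\mathbf b_i).$$
It is set to one if $\mathbf B'$ has a zero row or the wrong number of columns. Zero loss preserves which curves have proportional loadings and all cross-ratios among them.

Some condition on the factor covariance $\boldsymbol\Sigma_f$ is needed. If one factor acts only in the morning and another only in the afternoon, then $A_i$ can rescale the two periods separately, and $b_{i1}/b_{i2}$ loses its meaning. To measure closeness to this situation, define for $\delta>0$
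$$\omega(\delta)=\sup\big\{\theta:\ \operatorname{Tr}X=\theta I\text{ for some }X\text{ with }\|X\|_{\mathcal L}\le1,\ \|\boldsymbol\Sigma_fX\|_{\mathcal S}\le\delta\big\}.\tag{4}$$
For uncorrelated factors, (4) asks how large a multiple of the identity splits into $r$ bounded pieces, the $a$-th of which is nearly invisible to factor $a$.

We call $\psi\neq0$ an *overlap function* if $\mathbf e_a\otimes\psi\in\operatorname{Im}(\boldsymbol\Sigma_f)$ for every $a\in[r]$.

**Proposition 1.**

(i) $\omega$ is concave and nondecreasing, and $\omega(\delta)\ge\min(1,\delta/\|\boldsymbol\Sigma_f\|_{\mathcal S})$.

(ii) If $\boldsymbol\Sigma_f$ is injective, then $\omega(\delta)\to0$ as $\delta\to0$.

(iii) If an overlap function exists, then $\omega(\delta)=O(\delta)$. If none exists, then $\omega(\delta)/\delta\to\infty$ as $\delta\to0$.

**Remark 2.1.** (i) An overlap function exists whenever $\boldsymbol\Sigma_f$ maps some $\mathbb R^r\otimes\psi$ onto itself. This covers nondegenerate separable covariances and the simulation design of LQW for (1). One also exists for independent factors chosen among Brownian motion, its integral, the Brownian bridge and Ornstein–Uhlenbeck processes. These covariances invert differential operators, so each image contains $C_c^\infty(0,1)$.

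(ii) Eigenvalues do not decide the matter. Take a Brownian motion and an independent Haar series with variances $4^{-j}$ at level $j$. Both covariances are injective, with eigenvalues of order $k^{-2}$. A function in the first image is $C^1$ and vanishes at zero. A function in the second has Haar coefficients $o(2^{-3j/2})$, which for a $C^1$ function forces a zero derivative. So there is no overlap function.

### 2.2 Estimating the loadings

Let $\widehat{\boldsymbol\Sigma}$ be the sample covariance of the mean-zero series $\mathbf y_t$, and let
$$\widehat\Gamma_i=p^{-1/2}\widehat{\boldsymbol\Sigma}J_i$$
be its scaled $i$-th block column. On a common domain, the doubly integrated Gram covariance of LQW has entries $p\langle\widehat\Gamma_i,\widehat\Gamma_j\rangle_{\mathcal S}$. DIGIT is thus a low-rank fit to the operators $\widehat\Gamma_i$. We let each of them be realigned before fitting:
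$$Q(k)=\inf\ \max_{i\in[p]}\Big\|\widehat\Gamma_iV_i-\sum_{a=1}^kb'_{ia}Z_a\Big\|_{\mathcal S}.\tag{5}$$
The infimum is over $\mathbf B'\in\mathbb R^{p\times k}$, Hilbert–Schmidt operators $Z_a$, and $V_i:\mathbb H\to\mathbb H_i$ with $\|V_i\|_{\mathcal L},\|V_i^{-1}\|_{\mathcal L}\le R$. Here $R$ is a tuning constant, and one may take $\mathbb H=\mathbb H_1$. The *registered estimator* $\widehat{\mathbf B}$ is any matrix that comes within $\varpi$ of $Q(r)$.

The constraint on $V_i^{-1}$ is not convex. A second estimator avoids it by using $r+1$ curves as a coordinate frame. For $S\subset[p]$, put
$$e(i,S)=\min_{\|V_j\|_{\mathcal L}\le R}\Big\|\widehat\Gamma_i-\sum_{j\in S}\widehat\Gamma_jV_j\Big\|_{\mathcal S},\qquad e(S)=\max_ie(i,S),\tag{6}$$
where $V_j:\mathbb H_i\to\mathbb H_j$. Choose $F=\{i_0,\dots,i_r\}$ to minimize $\max_{j\in F}e(F\setminus\{j\})$. The $i$-th row of the *anchored estimator* $\widetilde{\mathbf B}$ is the vector $\boldsymbol\beta$, in an $n^{-1/2}$-net of the unit sphere of $\mathbb R^r$, that minimizes
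$$\min_{V,V_1,\dots,V_r}\Big\{\Big\|\widehat\Gamma_{i_0}-\sum_{a=1}^r\widehat\Gamma_{i_a}V_a\Big\|_{\mathcal S}+\Big\|\widehat\Gamma_iV-\sum_{a=1}^r\beta_a\widehat\Gamma_{i_a}V_a\Big\|_{\mathcal S}\Big\}.\tag{7}$$
The operators in (7) are defined on $\mathbb H_{i_0}$ and have norm at most $R^2$.

**Remark 2.2.** Compressing the operators in (6) and (7) to the spans of the observed curves does not increase either criterion. Hence $\widetilde{\mathbf B}$ requires $O(p^{r+1}+pn^{(r-1)/2})$ convex programs in matrices of size at most $n\times n$. They use only the inner products $\langle y_{si},y_{ti}\rangle$ within each component.

### 2.3 Determining the number of factors

Each criterion gives an estimator of $r$:
$$\hat r=\min\{k\ge1:Q(k)\le\varpi^{1/2}\},\qquad\tilde r=\min\{k\ge1:\min_{|S|=k}e(S)\le\varpi^{1/2}\}.$$

### 2.4 Estimating the covariance matrix function

We remove the common part of each curve by subtracting an operator-weighted average of the panel. Let
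$$\widehat W_i\in\arg\min\big\{\|\widehat{\boldsymbol\Sigma}(J_i-W)\|_{\mathcal S}:\ \|W\|_{\mathcal L}\le R/\sqrt p\big\},\qquad\hat\varepsilon_{ti}=y_{ti}-\widehat W_i^*\mathbf y_t.\tag{8}$$
This is again a finite-dimensional convex program. The constraint spreads the weights across the panel, as in the diversified projections of Fan and Liao (2022).

Let $\widehat{\boldsymbol\Sigma}_\varepsilon$ be the sample covariance of the residuals. Following Fang et al. (2024), form $\widehat{\boldsymbol\Sigma}_\varepsilon^{\mathcal T}$ by setting to zero each block whose Hilbert–Schmidt norm is at most $\lambda=\dot C\varpi$. Finally, put
$$\widehat{\boldsymbol\Sigma}_y=\widehat{\boldsymbol\Sigma}-\widehat{\boldsymbol\Sigma}_\varepsilon+\widehat{\boldsymbol\Sigma}_\varepsilon^{\mathcal T}.$$

## 3 Theory

### 3.1 Assumptions

**Assumption 2.** The factors and errors are weakly stationary, have mean zero and are uncorrelated with each other. Each of $\operatorname{tr}\boldsymbol\Sigma_f$, $\|\boldsymbol\Sigma_\varepsilon\|_{\mathcal L}$ and $\max_i\operatorname{tr}\Sigma_{\varepsilon,ii}$ is at most $M$.

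**Assumption 3.** The event $\mathcal E=\{\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_y\|_{\mathcal S,\max}\le M\sqrt{\log p/n}\}$ has probability tending to one.

**Assumption 4.** There are $r+1$ rows of $\mathbf B$, any $r$ of which form a matrix with least singular value at least $M^{-1}$.

The bounds on the errors in Assumption 2 are those of LQW. Assumption 3 is the kind of concentration bound they use for sub-Gaussian linear processes; see their Lemma B.1. For independent observations with uniformly sub-Gaussian $\|y_{ti}\|$, it follows from a union bound and Bernstein's inequality in Hilbert space (Pinelis, 1994). That inequality states that independent centered $\xi_t$ with $E\|\xi_t\|^k\le k!\sigma^2b^{k-2}/2$ for all $k\ge2$ satisfy
$$P\Big(\Big\|n^{-1}\sum_t\xi_t\Big\|\ge x\Big)\le2\exp\{-nx^2/(2\sigma^2+2bx)\}.$$
Assumption 4 is needed only for the anchored estimator.

### 3.2 Convergence of estimated loadings

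**Theorem 1.** Let Assumptions 1–3 hold, let $R\ge M$, and suppose that $\omega(\varpi^{1/2})\to0$. With probability tending to one,
$$\hat r=r\qquad\text{and}\qquad d(\widehat{\mathbf B},\mathbf B)\lesssim\omega(\varpi).$$

**Theorem 1′.** Under the conditions of Theorem 1 with $R\ge2\sqrt rM^6$, we have $P(\tilde r=r)\to1$. If Assumption 4 also holds, then $d(\widetilde{\mathbf B},\mathbf B)\lesssim\omega(\varpi)$ with probability tending to one.

By Proposition 1, both estimators are consistent for every fixed injective $\boldsymbol\Sigma_f$. A single overlap function gives them the rate $\varpi$ of DIGIT, although $p$ operators are unknown. The next theorem shows that $\omega$ is the right quantity.

**Theorem 2.** Fix a covariance operator $\boldsymbol\Sigma_f$ with modulus $\omega$. Suppose that $r=2$, or that $r>2$ and $\boldsymbol\Sigma_f$ is block diagonal. There are constants $M,C,c>0$, depending only on $r$ and $\operatorname{tr}\boldsymbol\Sigma_f$, and two sequences of models satisfying Assumptions 1–4, with the following properties.

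(i) The first has factor covariance $\boldsymbol\Sigma_f$ and all $A_i=I$. The modulus of the second is at most $C\omega$ on $[\varpi,\infty)$.

(ii) Every estimator has loss at least $c\,\omega(\varpi)$ with probability at least $1/4$ under one of the two models.

(iii) If $n\ge p\log p$, both models generate independent Gaussian observations with the same distribution.

**Remark 3.1.** For the factor covariances in Theorem 2 there are three cases.

- If an overlap function exists, the optimal rate is $\varpi$.
- If none exists and $\omega(0+)=0$, the optimal rate $\omega(\varpi)$ is strictly slower.
- If $\omega(0+)>0$, consistent estimation is impossible.

When $n<p\log p$, the proof uses errors that are uncorrelated with the factors but not independent of them. The slow rates do not depend on such errors, as the next result shows.

**Theorem 3.** Let $\epsilon_n\to0$. There is an injective block diagonal $\boldsymbol\Sigma_f$ on $L_2[0,1]^2$ with the following property. For all large $n$ and $p$, there are two models with this factor covariance, satisfying Assumptions 1–4, such that every estimator has loss at least $\epsilon_n$ with probability at least $1/4$ under one of them. Both models are Gaussian and independent over time. Their errors are independent across components and of the factors.

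### 3.3 Convergence of estimated covariance matrix functions

For $q\in[0,1)$, let $s_p=\max_i\sum_j\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}^q$, with $0^0=0$. This is equivalent to the sparsity measure of LQW when the traces of the $\Sigma_{\varepsilon,ii}$ are bounded above and below. Let $\Pi$ be the orthogonal projection onto the closure of $\operatorname{Im}(\boldsymbol\Sigma_\chi)$.

**Theorem 4.** Under Assumptions 1–3, for sufficiently large constants $R$ and $\dot C$,
$$\|\widehat{\boldsymbol\Sigma}_\varepsilon^{\mathcal T}-\boldsymbol\Sigma_\varepsilon\|_{\mathcal S,1}=O_p(\varpi^{1-q}s_p),\qquad\|\widehat{\boldsymbol\Sigma}_y-\boldsymbol\Sigma_y\|_{\mathcal S,\max}=O_p(\varpi).$$
The same holds for an arbitrary common component, uncorrelated with the errors, if Assumption 1 is replaced by
$$\max_i\|\Pi J_i\|_{\mathcal L}\le R/\sqrt p.\tag{9}$$

**Remark 3.2.** These are the rates and norms of Theorems 4 and 5 in LQW. For operator-valued loadings $\chi_{ti}=L_i\mathbf f_t$, condition (9) holds when $L_i^*L_i\preceq R^2p^{-1}\sum_jL_j^*L_j$ for all $i$. This includes (1) and (2) with bounded pervasive loadings. One estimator therefore serves all three models, without choosing among them or counting factors. The rank of $\boldsymbol\Sigma_\chi$ may be infinite, and no eigenvalue gap or decay rate is needed.

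## 4 Application to time warping

Suppose that $A_ig=g\circ\tau_i$, where the unknown bijections $\tau_i:\mathcal U_i\to\mathcal U$ are uniformly bi-Lipschitz. Every such map preserves constant functions. Knowledge of this kind can restore the signs and lengths of the loadings.

In general, suppose that $\psi_i=A_i\psi$ is known for all $i$, for one overlap function $\psi$. Let $S=\{i_1,\dots,i_r\}$ minimize $e(S)$ among sets of size $r$, let $V_{i1},\dots,V_{ir}$ attain $e(i,S)$, and put
$$\breve b_{ia}=\langle\psi_{i_a},V_{ia}\psi_i\rangle/\|\psi_i\|^2.$$

**Corollary 1.** Let Assumptions 1–3 hold with $\boldsymbol\Sigma_f$ and $\psi$ fixed, and let $R\ge M^2$. With probability tending to one, $\mathbf G=(\mathbf b_{i_1},\dots,\mathbf b_{i_r})$ has a bounded inverse. Moreover, $\max_i\|\mathbf G\breve{\mathbf b}_i-\mathbf b_i\|=O_p(\varpi)$.

The constant is an overlap function if, for example, the factors are jointly stationary in $u$ on a circle and $\int\mathbf f_t(u)\,du$ has a nonsingular covariance. In that case the whole loading matrix is recovered at the rate of DIGIT, up to the usual change of basis, even though each curve has its own unknown clock.

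## 5 Discussions

Two questions about sharpness remain open. With three or more correlated factors, an overlap function is sufficient for the rate $\varpi$, but we do not claim that it is necessary. Also, Theorem 2 gives optimality under Assumptions 1–4. For independent Gaussian observations with $n$ much smaller than $p$, faster rates may be possible for particular $\boldsymbol\Sigma_f$, although Theorem 3 excludes any universal rate.

The results are theoretical. The constant $R$ must be large enough for the unknown maps, and the search for anchors is polynomial but expensive. Data-driven tuning, faster algorithms and numerical comparisons are not attempted here.

## Appendix

## A Proofs of results in Section 2

### A.1 Proof of Proposition 1

(i) The feasible pairs $(\delta,\theta)$ in (4) form a convex set containing $(0,0)$, and feasibility is preserved when $\delta$ increases. Hence $\omega$ is concave and nondecreasing, and $\omega(\delta)/\delta$ is nonincreasing. For the lower bound, take $X$ to be a multiple of the identity.

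(ii) Let $X$ be feasible in (4), let $\|\psi\|=1$, and let $w_1,\dots,w_r\in\mathbb H^r$. Then
$$\theta=\sum_a\langle\mathbf e_a\otimes\psi,X(\mathbf e_a\otimes\psi)\rangle\le\sum_a\big(\delta\|w_a\|+\|\mathbf e_a\otimes\psi-\boldsymbol\Sigma_fw_a\|\big).\tag{A.1}$$
An injective covariance has dense image, so the last terms can be made arbitrarily small.

(iii) The first claim follows from (A.1). Conversely, if $\omega(\delta)/\delta$ does not diverge, then $\omega(\delta)\le C\delta$ for all $\delta$. By homogeneity, $|\theta|\le C\|\boldsymbol\Sigma_fX\|_{\mathcal S}$ for every bounded $X$ with $\operatorname{Tr}X=\theta I$. The Riesz theorem gives a Hilbert–Schmidt $W$ such that, for all these $X$,
$$\theta=\operatorname{tr}(N^*X),\qquad N=\boldsymbol\Sigma_fW.$$
Taking $X$ with one off-diagonal block shows that $N_{ab}=0$ for $a\ne b$. Taking $X_{aa}=-X_{bb}$ and all other blocks zero shows that $N_{aa}=N_{bb}=:\Psi$. Taking $X=I$ shows that $\Psi\ne0$. Any nonzero $\psi=\Psi g$ then satisfies $\mathbf e_a\otimes\psi=\boldsymbol\Sigma_fW(\mathbf e_a\otimes g)$. ∎

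## B Proofs of results in Sections 3 and 4

### B.1 Technical lemmas

Write $\boldsymbol\chi_t=L\mathbf f_t$, where $L$ has blocks $L_i=A_i(\mathbf b_i^{\rm T}\otimes I)$. Assumption 1 gives
$$\|L_i\|_{\mathcal L}\le M^2,\qquad L^*L=\sum_i\mathbf b_i\mathbf b_i^{\rm T}\otimes A_i^*A_i\succeq pM^{-3}I.\tag{B.1}$$
It also gives
$$\max_i|\mathbf u^{\rm T}\mathbf b_i|\ge M^{-1/2}\quad\text{for every unit vector }\mathbf u.\tag{B.2}$$
Put $\Delta=\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_\chi$ and
$$\Gamma_i=p^{-1/2}\boldsymbol\Sigma_\chi J_i=p^{-1/2}L\boldsymbol\Sigma_f(\mathbf b_i\otimes A_i^*).$$
By a *maximal basis* of a matrix we mean a basis of its row space, chosen among its rows, of largest volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in such a basis.

**Lemma B.1.** On $\mathcal E$, $\|\widehat\Gamma_i-\Gamma_i\|_{\mathcal S}=p^{-1/2}\|\Delta J_i\|_{\mathcal S}\le M\varpi$ for all $i$.

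*Proof.* We have $\|\boldsymbol\Sigma_\varepsilon J_i\|_{\mathcal S}^2\le\|\boldsymbol\Sigma_\varepsilon\|_{\mathcal L}\operatorname{tr}\Sigma_{\varepsilon,ii}\le M^2$ and $\|(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_y)J_i\|_{\mathcal S}\le M\sqrt{p\log p/n}$. ∎

The main tool is a norm that turns approximate relations between operators into relations between loading vectors. For a bounded operator $U$ on $\mathbb H$, define
$$|U|_\delta=\omega(\delta)\inf\big\{\max(\|X\|_{\mathcal L},\|\boldsymbol\Sigma_fX\|_{\mathcal S}/\delta):\ \operatorname{Tr}X=U\big\}.$$
Let $\Phi_\delta$ be the set of linear functionals $\varphi$ with $|\varphi(U)|\le|U|_\delta$ for all $U$.

**Lemma B.2.**

(i) $|\cdot|_\delta$ is a norm, $|I|_\delta=1$ and $|UV|_\delta\le|U|_\delta\|V\|_{\mathcal L}$. Every $\varphi\in\Phi_\delta$ satisfies $|\varphi(U)|\le\|U\|_{\mathcal L}$, and some $\varphi\in\Phi_\delta$ has $\varphi(I)=1$.

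(ii) For $Y:\mathbb H\to\mathbb H^r$ and a unit vector $\mathbf u$,
$$|(\mathbf u^{\rm T}\otimes I)Y|_\delta\le\omega(\delta)\max(\|Y\|_{\mathcal L},\|\boldsymbol\Sigma_fY\|_{\mathcal S}/\delta).$$

(iii) If $\|U_j^{-1}\|_{\mathcal L}\le K$ for $j\in[m]$, then some $\varphi\in\Phi_\delta$ has $|\varphi(U_j)|\ge1/(2m^2K)$ for all $j$.

*Proof.* (i) The expression is a quotient seminorm. It is a norm because $\|\operatorname{Tr}X\|_{\mathcal L}\le r\|X\|_{\mathcal L}$. The equality $|I|_\delta=1$ restates (4). The product bound follows on replacing $X$ by $X(\mathbf I_r\otimes V)$, and it gives $|U|_\delta\le\|U\|_{\mathcal L}$. The last claim is the Hahn–Banach theorem.

(ii) Take $X=Y(\mathbf u^{\rm T}\otimes I)$.

(iii) This is a crude form of the plank theorem (Ball, 1991). By (i), $1=|U_jU_j^{-1}|_\delta\le K|U_j|_\delta$. Choose $\varphi_j\in\Phi_\delta$ with $\varphi_j(U_j)=|U_j|_\delta$. Put $\varphi=m^{-1}\sum_jt_j\varphi_j$, with the $t_j$ independent and uniform on $[-1,1]$. Given the other coefficients, the event $|\varphi(U_j)|<|U_j|_\delta/(2m^2)$ has probability at most $1/(2m)$. A union bound finishes the proof. ∎

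**Lemma B.3.** Let $\delta\ge\varpi$, and consider at most $r+1$ operators $V_j:\mathbb H\to\mathbb H_{i_j}$ with $\|V_j\|_{\mathcal L}\lesssim1$. On $\mathcal E$, if $\|\sum_j\widehat\Gamma_{i_j}V_j\|_{\mathcal S}\lesssim\delta$, then $Y=\sum_j\mathbf b_{i_j}\otimes A_{i_j}^*V_j$ satisfies $\|\boldsymbol\Sigma_fY\|_{\mathcal S}\lesssim\delta$. Moreover,
$$\Big\|\sum_j\varphi(A_{i_j}^*V_j)\,\mathbf b_{i_j}\Big\|\lesssim\omega(\delta)\qquad\text{for all }\varphi\in\Phi_\delta.$$

*Proof.* By Lemma B.1, $p^{-1/2}L\boldsymbol\Sigma_fY=\sum_j\Gamma_{i_j}V_j$ has Hilbert–Schmidt norm $\lesssim\delta$. The first claim follows from (B.1). Since $\|Y\|_{\mathcal L}\lesssim1$, the second follows by applying $\varphi$ to $(\mathbf u^{\rm T}\otimes I)Y$, using Lemma B.2(ii) and maximizing over $\mathbf u$. ∎

### B.2 Proof of Theorem 1

We work on $\mathcal E$. Taking $\mathbf B'=\mathbf B$, $V_i=A_i^{-*}$ and $Z_a=p^{-1/2}L\boldsymbol\Sigma_f(\mathbf e_a\otimes I)$ gives $Q(r)\le M\varpi$. It is therefore enough to prove the following claim for $\delta=\varpi^{1/2}$ and for $\delta=\varpi$.

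*If $k\le r$ and the criterion in (5) is $\lesssim\delta$ at $(\mathbf B',V,Z)$, then eventually $k=r$ and $d(\mathbf B',\mathbf B)\lesssim\omega(\delta)$.*

Let rows $i_1,\dots,i_m$ form a maximal basis of $\mathbf B'$, so $m\le k$. Write $\mathbf b_i'=\sum_a\beta_{ia}\mathbf b'_{i_a}$ with $|\beta_{ia}|\le1$. The $Z_a$ cancel in the corresponding combination, so
$$\Big\|\widehat\Gamma_iV_i-\sum_a\beta_{ia}\widehat\Gamma_{i_a}V_{i_a}\Big\|_{\mathcal S}\lesssim\delta.$$
Put $U_i=A_i^*V_i$. Both $U_i$ and its inverse have norm at most $MR$. Let $\mathbf F_\varphi$ be the $r\times m$ matrix with columns $\varphi(U_{i_a})\mathbf b_{i_a}$. Lemma B.3 gives
$$\|\varphi(U_i)\mathbf b_i-\mathbf F_\varphi\boldsymbol\beta_i\|\lesssim\omega(\delta)=o(1)\qquad\text{for all }i\text{ and all }\varphi\in\Phi_\delta.\tag{B.3}$$

For a given $i$, Lemma B.2(iii) provides $\varphi$ with $|\varphi(U_i)|\gtrsim1$. Since $\|\mathbf F_\varphi\|\lesssim1$, (B.3) shows that $\|\boldsymbol\beta_i\|\gtrsim1$, uniformly in $i$.

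Next let $T$ index a maximal basis of $\mathbf B$, and fix $\varphi$ with $|\varphi(U_j)|\gtrsim1$ for all $j\in T$. By (B.2), every unit vector $\mathbf u$ has $|\mathbf u^{\rm T}\mathbf b_j|\ge M^{-1/2}/r$ for some $j\in T$. Then (B.3) gives $\|\mathbf F_\varphi^{\rm T}\mathbf u\|\gtrsim1$. Hence $m=k=r$ and $\|\mathbf F_\varphi^{-1}\|\lesssim1$.

Let $\mathbf G$ map $\mathbf b'_{i_a}$ to the $a$-th column of $\mathbf F_\varphi$. It is invertible, and $\mathbf G\mathbf b_i'=\mathbf F_\varphi\boldsymbol\beta_i$ has length $\gtrsim1$. By (B.3), this vector lies within $O\{\omega(\delta)\}$ of the line through $\mathbf b_i$. The claim follows. ∎

### B.3 Proof of Theorem 1′

We again work on $\mathcal E$.

*Step 1: the number of factors.* Suppose that $|S|=r$ and $\mathbf b_i=\sum_{j\in S}\gamma_{ij}\mathbf b_j$ with $|\gamma_{ij}|\le M^2$ for all $i$. The operators $V_j=\gamma_{ij}A_j^{-*}A_i^*$ are feasible in (6) and satisfy $\Gamma_i=\sum_j\Gamma_jV_j$. Thus $e(S)\lesssim\varpi$. This applies to a maximal basis of $\mathbf B$, and to any $r$ of the rows in Assumption 4.

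Conversely, let $|S|\le r$ and $e(S)\lesssim\delta$, with $\delta\in\{\varpi,\varpi^{1/2}\}$. Multiply the residual in (6) on the right by $A_i^{-*}$, and apply Lemma B.3 with $\varphi(I)=1$. For every $i$ this gives
$$\Big\|\mathbf b_i-\sum_{j\in S}t_{ij}\mathbf b_j\Big\|\lesssim\omega(\delta),\qquad|t_{ij}|\le M^2R.\tag{B.4}$$
By (B.2), $\max_{j\in S}|\mathbf u^{\rm T}\mathbf b_j|\gtrsim1$ for every unit vector $\mathbf u$. So $|S|=r$, and these rows have least singular value $\gtrsim1$. In particular, $\tilde r=r$ eventually.

*Step 2: the anchors.* By Assumption 4 and Step 1, every $r$-subset $S$ of the selected $F$ has $e(S)\lesssim\varpi$ and least singular value $\gtrsim1$. Write $\mathbf b_{i_0}=\sum_a\gamma_a\mathbf b_{i_a}$. Cramer's rule gives $|\gamma_a|\gtrsim1$, and (B.4) gives $|\gamma_a|\le2M^2R$ eventually. Hence $\mathbf G=(\gamma_1\mathbf b_{i_1},\dots,\gamma_r\mathbf b_{i_r})$ has a bounded inverse.

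*Step 3: the rows.* Choose a unit vector $\boldsymbol\beta$ with $\mathbf G\boldsymbol\beta=c_i\mathbf b_i$. Then $|c_i|\le2\sqrt rM^4R$. The operators
$$V_a=\gamma_aA_{i_a}^{-*}A_{i_0}^*,\qquad V=c_iA_i^{-*}A_{i_0}^*$$
have norm at most $R^2$, and they make (7) vanish when $\Gamma$ replaces $\widehat\Gamma$. Moving $\boldsymbol\beta$ to the net costs $O(n^{-1/2})$, since $\|\widehat\Gamma_j\|_{\mathcal S}\lesssim1$. So the minimum of (7) is $\lesssim\varpi$.

At the minimizer, multiply both residuals on the right by $A_{i_0}^{-*}$, and apply Lemma B.3 with $\varphi(I)=1$. We obtain scalars $t,t_1,\dots,t_r$ with
$$\Big\|\mathbf b_{i_0}-\sum_at_a\mathbf b_{i_a}\Big\|\lesssim\omega(\varpi),\qquad\Big\|t\mathbf b_i-\sum_a\tilde b_{ia}t_a\mathbf b_{i_a}\Big\|\lesssim\omega(\varpi).$$
The first bound gives $|t_a-\gamma_a|\lesssim\omega(\varpi)$. The second then gives $\|t\mathbf b_i-\mathbf G\tilde{\mathbf b}_i\|\lesssim\omega(\varpi)$. Since $\|\mathbf G\tilde{\mathbf b}_i\|\gtrsim1$, the result follows. ∎

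### B.4 Proof of Theorem 2

*Step 1: the loadings.* Take all $\mathbb H_i=\mathbb H$. Give $r$ *mixed* curves the loadings
$$\mathbf s_j=\mathbf e_j+\mathbf e_{j+1}\quad(j<r),\qquad\mathbf s_r=\mathbf e_r-\mathbf e_1.$$
Distribute the other, *pure*, curves as evenly as possible among $\mathbf e_1,\dots,\mathbf e_r$. Call this matrix $\mathbf B$. For $\theta\in[0,1]$, obtain $\mathbf B'$ by changing $\mathbf s_r$ to $\mathbf s_r'=\mathbf e_r-(1+\theta)\mathbf e_1$, and put $\mathbf s_j'=\mathbf s_j$ for $j<r$. Both matrices meet the loading conditions in Assumption 1. The rows $\mathbf e_1,\mathbf s_1,\dots,\mathbf s_{r-1},\mathbf e_r$ verify Assumption 4.

For a candidate loading matrix, express its mixed rows in a basis consisting of one fixed pure row of each type, with coordinates $\beta_{ja}$. Consider
$$\prod_{j=1}^r\beta_{j,j+1}/\beta_{jj}\qquad(\text{indices modulo }r).$$
This product is unchanged by row scalings and changes of basis. It is Lipschitz near $\mathbf B$ and $\mathbf B'$, where it equals $-1$ and $-(1+\theta)$. Hence, for some $c_r>0$,
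$$\max\{d(\mathbf B'',\mathbf B),d(\mathbf B'',\mathbf B')\}\ge c_r\theta\qquad\text{for every }\mathbf B''.\tag{B.5}$$

*Step 2: the maps.* Put $\delta=\max(p^{-1/2},\sqrt{\log p/n})$, so that $\omega(\delta)\ge\omega(\varpi)/2$. For a small constant $\eta$ depending on $r$, definition (4) provides $X$ with
$$\|X\|_{\mathcal L}\le\eta,\qquad\|\boldsymbol\Sigma_fX\|_{\mathcal S}\le\delta,\qquad\operatorname{Tr}X=\theta I,\qquad\theta=\eta\,\omega(\delta)/2.$$
We construct $U_a$ and $V_j$, within $1/2$ of $I$, such that
$$D_j=\sum_as'_{ja}\mathbf e_a\otimes U_a-\mathbf s_j\otimes V_j\tag{B.6}$$
satisfies $\|D_j\|_{\mathcal L}\lesssim1$ and $\|\boldsymbol\Sigma_fD_j\|_{\mathcal S}\lesssim\delta$.

If $\boldsymbol\Sigma_f$ is block diagonal, take $U_a=V_a=I+X_{11}+\dots+X_{aa}$. Then $U_r=(1+\theta)I$, and
$$D_j=\mathbf e_{j+1}\otimes X_{j+1,j+1}\quad(j<r),\qquad D_r=-(1+\theta)\mathbf e_1\otimes X_{11}.$$
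The bounds hold because $\Sigma_{f,aa}X_{aa}$ is a block of $\boldsymbol\Sigma_fX$.

If $r=2$, the vectors $\mathbf s_1,\mathbf s_2$ are orthogonal. So $T_j=\frac12(\mathbf s_j^{\rm T}\otimes I)X(\mathbf s_j\otimes I)$ satisfy $T_1+T_2=\theta I$. Take
$$U_1=I,\quad U_2=I+T_2,\quad D_1=\tfrac12X(\mathbf s_2\otimes I),\quad D_2=-\tfrac12X(\mathbf s_1\otimes I).$$
The component of (B.6) along $\mathbf s_{3-j}$ holds because $U_2-U_1=T_2$ and $U_2-(1+\theta)U_1=-T_1$. The component along $\mathbf s_j$ defines $V_j=I+O(\eta)$.

*Step 3: the two common components.* Let the $\mathbf f_t$ be independent $N(0,\boldsymbol\Sigma_f)$ variables. The first model has loadings $\mathbf B$ and maps $A_i=I$. The second has loadings $\mathbf B'$ and factors $f'_{ta}=U_a^*f_{ta}$. Its map is $U_a^{-*}$ for pure curves of type $a$, and $V_j^{-*}$ for mixed curve $j$. By (B.6),
$$\boldsymbol\chi_t'=L\mathbf f_t+JD^*\mathbf f_t,$$
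where $J$ embeds the mixed coordinates and $D$ has block columns $D_jV_j^{-1}$. Thus $\|D\|_{\mathcal L}\lesssim1$ and $\|\boldsymbol\Sigma_fD\|_{\mathcal S}\lesssim\delta$.

The second factor covariance is $\mathbf U^*\boldsymbol\Sigma_f\mathbf U$, with $\mathbf U=\operatorname{diag}(U_a)$. Let $X'$ be feasible for its modulus at $\delta'\ge\delta$, with $\operatorname{Tr}X'=\theta'I$. Then
$$\theta'I=\operatorname{Tr}(\mathbf UX')-\sum_a(U_a-I)X'_{aa}.$$
Since $\|\mathbf UX'\|_{\mathcal L}\le2$ and $\|\boldsymbol\Sigma_f\mathbf UX'\|_{\mathcal S}\le2\delta'$, the first term has $|\cdot|_{\delta'}$-norm at most $2\omega(\delta')$. Lemma B.2(ii) gives $|U_a-I|_{\delta'}\lesssim\omega(\delta')$. Lemma B.2(i) now yields $\theta'\lesssim\omega(\delta')$, which proves (i).

*Step 4: the errors when $\delta=p^{-1/2}$.* Take a singular value decomposition $\boldsymbol\Sigma_fD=\sum_k\sigma_ku_kv_k^*$ with $\sigma_k>0$. Then $\sum_k\sigma_k\lesssim1$ and $\sum_k\sigma_k^2\lesssim1/p$. Put $\bar L=L+JD^*/2$, $t_k=\min(\sigma_k,1/p)$ and
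$$w_k^\pm=t_k^{1/2}\bar Lu_k\pm\sigma_kt_k^{-1/2}Jv_k,\qquad\boldsymbol\Sigma^\pm=\tfrac12\sum_kw_k^\pm(w_k^\pm)^*.$$
Expanding gives
$$\boldsymbol\Sigma^+-\boldsymbol\Sigma^-=\bar L\boldsymbol\Sigma_fDJ^*+JD^*\boldsymbol\Sigma_f\bar L^*=\boldsymbol\Sigma_{\chi'}-\boldsymbol\Sigma_\chi,$$
$$\boldsymbol\Sigma^\pm\preceq\bar L\Big(\sum_kt_ku_ku_k^*\Big)\bar L^*+J\Big(\sum_k\sigma_k^2t_k^{-1}v_kv_k^*\Big)J^*.$$
The blocks of $\bar L$ are bounded. So the first term on the right has operator norm $\lesssim p\max_kt_k\le1$, and its diagonal blocks have trace $\lesssim\sum_kt_k\lesssim1$. The second term has trace at most $\sum_k\sigma_k+p\sum_k\sigma_k^2\lesssim1$.

Give the two models independent Gaussian errors with covariances $\boldsymbol\Sigma^+$ and $\boldsymbol\Sigma^-$, respectively. Assumption 2 holds, Assumption 3 follows from Bernstein's inequality, and the observations have the same distribution. This proves (iii).

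*Step 5: the errors when $\delta>p^{-1/2}$.* Let $\zeta$ be one symmetric random sign, independent of the factors. In both models take $\boldsymbol\varepsilon_t=\zeta JD^*\mathbf f_t/2$. These errors satisfy Assumption 2. Given $\zeta$, the observations are independent and Gaussian, with covariance within $O(\delta)$ of $\boldsymbol\Sigma_y$ in $\|\cdot\|_{\mathcal S,\max}$. So Assumption 3 holds as well. The first model with $\zeta=1$ coincides with the second with $\zeta=-1$.

In both cases the total variation distance between the two laws is at most $1/2$. Together with (B.5), this proves (ii). ∎

### B.5 Proof of Theorem 3

Let $\{u_k\}$ be the sine basis of $L_2[0,1]$ and $\{v_k\}$ the Haar basis. Their finite spans meet only at zero. The use of such disjoint dense subspaces is classical (Fillmore and Williams, 1971). For each $m$ there is a bounded $P_m$ with $P_mu_k=u_k$ and $P_mv_k=0$ for $k\le m$. Put $\theta_m=(2+2\|P_m\|_{\mathcal L})^{-1}$.

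Choose $n_1<n_2<\cdots$ so that $\epsilon_n\le c_2\theta_m$ for $n\ge n_m$, with $c_2$ from (B.5). Then choose $\sigma_k>0$ with $\sum_k\sigma_k^2\le1$ and $n_{m+1}\sum_{k>m}\sigma_k^2\le1/8$ for all $m$. Define
$$f_{t1}=\sum_k\sigma_k^2\xi_{tk}u_k,\qquad f_{t2}=\sum_k\sigma_k^2\zeta_{tk}v_k,$$
with independent standard normal coefficients.

For $n_m\le n<n_{m+1}$, use the matrices $\mathbf B,\mathbf B'$ of Section B.4 with $r=2$ and $\theta=\theta_m$. All maps are identities, except that the changed curve has map $I-\theta P_m/(1+\theta)$ in the second model. This map is within $1/2$ of $I$. The common component of that curve changes by
$$-\theta(I-P_m)f_{t1}-\frac{\theta}{1+\theta}P_mf_{t2}=\sum_{k>m}\sigma_k^2(\xi_{tk}x_k+\zeta_{tk}z_k)$$
for deterministic $x_k,z_k$ of norm at most $1/2$.

In both models give this curve the error $\sum_{k>m}\sigma_k(\xi'_{tk}x_k+\zeta'_{tk}z_k)$, with new independent standard normal coefficients. Give the other curves independent errors with a fixed Gaussian law. Assumptions 1–4 hold.

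Given the factors, the change of model amounts to shifting $(\xi'_{tk},\zeta'_{tk})$ by $\sigma_k(\xi_{tk},\zeta_{tk})$. By data processing, the Kullback–Leibler divergence is at most $n\sum_{k>m}\sigma_k^2\le1/8$. Pinsker's inequality and (B.5) complete the proof. ∎

### B.6 Proof of Theorem 4

Under Assumption 1, $\Pi\preceq L(L^*L)^{-1}L^*$, so (B.1) gives (9) for $R\ge M^{7/2}$. We therefore assume only (9), and work on $\mathcal E$.

Lemma B.1 does not use Assumption 1, and it gives $\|\Delta\|_{\mathcal S}\le Mp\varpi$. Hence every $W$ feasible in (8) satisfies
$$\|\Delta(J_j-W)\|_{\mathcal S}\le\rho:=M(1+R)\sqrt p\,\varpi.$$
Put $N_j=J_j-\widehat W_j$. The choice $W=\Pi J_j$ is feasible and has $\boldsymbol\Sigma_\chi(J_j-W)=0$. Thus $\|\widehat{\boldsymbol\Sigma}N_j\|_{\mathcal S}\le\rho$, and so $\|\boldsymbol\Sigma_\chi N_j\|_{\mathcal S}\le2\rho$.

Since $\widehat\Sigma_{\varepsilon,ij}=N_i^*\widehat{\boldsymbol\Sigma}N_j$,
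$$\widehat\Sigma_{\varepsilon,ij}-\Delta_{ij}=(\Pi N_i)^*\boldsymbol\Sigma_\chi N_j-\widehat W_i^*\Delta N_j-(\Delta J_i)^*\widehat W_j.$$
As $\|\Pi N_i\|_{\mathcal L}\le2R/\sqrt p$, the right side has Hilbert–Schmidt norm at most $6R\rho/\sqrt p$. Also $\|\Delta_{ij}-\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le M\varpi$. Therefore $\|\widehat{\boldsymbol\Sigma}_\varepsilon-\boldsymbol\Sigma_\varepsilon\|_{\mathcal S,\max}\le\lambda/2$ when $\dot C$ is large enough.

The rest is the usual thresholding argument. A block with $\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le\lambda/2$ is set to zero, and every block has error at most $3\lambda/2$. So
$$\|\widehat\Sigma^{\mathcal T}_{\varepsilon,ij}-\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le3\lambda^{1-q}\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}^q.$$
Summing over $i$ gives the first rate. The second follows from $\|\widehat{\boldsymbol\Sigma}_y-\widehat{\boldsymbol\Sigma}\|_{\mathcal S,\max}\le\lambda$. ∎

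### B.7 Proof of Corollary 1

By Proposition 1, $\omega(\varpi^{1/2})\to0$. On $\mathcal E$, Step 1 of Section B.3, applied with a maximal basis, gives $e(S)\lesssim\varpi$ and $\|\mathbf G^{-1}\|\lesssim1$. As in Lemma B.3,
$$Y_i=\mathbf b_i\otimes A_i^*-\sum_a\mathbf b_{i_a}\otimes A_{i_a}^*V_{ia}$$
satisfies $\|\boldsymbol\Sigma_fY_i\|_{\mathcal S}\lesssim\varpi$. Write $\mathbf e_c\otimes\psi=\boldsymbol\Sigma_fw_c$. Then
$$\|\psi_i\|^2(\mathbf b_i-\mathbf G\breve{\mathbf b}_i)_c=\langle\mathbf e_c\otimes\psi,Y_i\psi_i\rangle=\langle w_c,\boldsymbol\Sigma_fY_i\psi_i\rangle.$$
The right side is $O(\varpi\|w_c\|\|\psi_i\|)$, and $\|\psi_i\|\ge\|\psi\|/M$. ∎
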